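# The Local VC-Entropy determines the worst-case sample complexity of consistent classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local VC-Entropy of Oneto, Anguita and Ridella counts only the classifications of a sample that make few errors. We show that this count is necessary, as well as sufficient, for distribution-free generalization. Consider a binary class with at least three functions and finite VC-Dimension $d$. Let $H(\varepsilon)$ be the logarithm of the largest number of classifications with at most $2d$ errors on at most $\lceil d/\varepsilon\rceil$ labelled points, and let $B=H(\varepsilon)+\ln(1/\delta)$, where $\varepsilon\le 1/4$ and $\delta\le1/2$. The least sample size $m$ which guarantees, for all distributions and with confidence $1-\delta$, that every consistent classifier has error at most $\varepsilon$ satisfies

$$m\ln\frac1{1-\varepsilon}=B\pm O\big(d\ln(2+B/d)\big).$$

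Moreover, $m$ is always of order $B/\varepsilon$. The leading constant is therefore exact whenever $B/d\to\infty$. The result extends to classifiers with empirical error at most $\alpha\varepsilon$, for any fixed $\alpha<1$. The upper bound follows from a fully empirical inequality that holds at every localization radius. The same count also determines, up to absolute constants, the worst case of the penalized Local Rademacher Complexity.

**Keywords:** Local Vapnik–Chervonenkis entropy; Sample complexity; Empirical risk minimization; Local Rademacher Complexity; Lower bounds

## 1. Introduction

A complexity measure is meant to play, for an infinite hypothesis class $\mathcal F$, the role that $\ln|\mathcal F|$ plays for a finite one. The VC-Dimension $d$ does so at a price. It guarantees that all the classifiers consistent with the data have error at most $\varepsilon$ after about $(d/\varepsilon)\ln(1/\varepsilon)$ examples (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989; Vapnik, 1998). This is essentially sharp for the worst class of a given dimension (Komlós, Pach, & Woeginger, 1992). For a particular class, however, the constant may be wrong and the logarithm may be absent.

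Local measures address this problem by disregarding the functions with large error. The best known is the Local Rademacher Complexity (Bartlett, Bousquet, & Mendelson, 2005; Koltchinskii, 2006). Oneto, Anguita, and Ridella (2016) carried the idea over to the VC Theory, by counting only the classifications of the sample with small empirical error. They derived a generalization bound from this Local VC-Entropy, and found an admissible range for it in terms of the Local Rademacher Complexity. Their work leads to a basic question: is the local count one more upper bound, or is it the quantity that actually governs generalization?

The closest earlier results use other parameters. In terms of the star number $\mathfrak s$, Hanneke (2016a) placed the worst-case error of consistent classifiers on $n$ examples between the orders $(d+\ln\min\{\mathfrak s,n\})/n$ and $d\ln(e\min\{\mathfrak s,n\}/d)/n$. Zhivotovskiy and Hanneke (2018) showed that $d$ and $\mathfrak s$ do not determine this error. They obtained sharper upper bounds from local packing numbers, and lower bounds of the same order under bounded noise and a regularity assumption. None of these results identifies the leading constant.

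We show here that the local count is the right quantity for every class of finite VC-Dimension with at least three functions. If $\ln|\mathcal F|$ is replaced by the worst-case Local VC-Entropy, the usual bound for finite classes becomes an equality, up to a remainder whose order cannot be improved (Theorem 3.1). No chaining and no fixed point equation are involved. For linear classifiers in $\mathbb R^D$, with $D\ge2$ and $\delta$ fixed, the sample complexity of consistent classifiers turns out to be $(\lfloor D/2\rfloor+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$, whereas the VC-Dimension is $D+1$.

The main difficulty lies in the lower bound. The classifications being counted may be very close to each other, so they need not form a packing. We select the target at random, remove its errors from the support of the distribution, and give the remaining points random exponential masses. This converts almost all of the entropy into generalization error.

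The results concern the worst case over distributions, and guarantees that hold simultaneously for all the classifiers with small empirical error. Specially designed algorithms can do better (Hanneke, 2016b).

Section 2 introduces the notation and a rescaling property of the Local VC-Entropy. Section 3 proves the generalization bound and its converse. Section 4 deals with the Local Rademacher Complexity, Section 5 with computation, and Section 6 draws the conclusions.

## 2. The Local VC-Entropy in the worst case

Let $\mathcal F$ be a class of $\{\pm1\}$-valued functions on $\mathcal X$. Throughout the paper $|\mathcal F|\ge3$, the VC-Dimension $d$ is finite, and the usual measurability conditions are assumed. A sample $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ consists of independent draws from a distribution $\mu$ on $\mathcal X\times\{\pm1\}$. The *error set* of $f$ is $T_f=\{i:f(X_i)\ne Y_i\}$, and

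$$\widehat L_n(f)=|T_f|/n,\qquad L(f)=\mathbb P\{f(X)\ne Y\}.$$

We call $f$ *consistent* if $\widehat L_n(f)=0$, and we call $\mu$ *realizable* if $L(f)=0$ for some $f\in\mathcal F$.

Let $N(\mathcal D_n,k)$ be the number of distinct error sets of size at most $k$. The empirical Local VC-Entropy is

$$\widehat{LH}_n(\mathcal F,r)=\ln N(\mathcal D_n,rn).$$

Let $\Pi(n,k)$ be the maximum of $N(\mathcal D,k)$ over all labelled samples $\mathcal D$ with at most $n$ points. Counts of this kind are known in computational geometry as shallow-cell complexities (Chan, Grant, Könemann, & Sharpe, 2012). Our complexity measure is

$$H(\varepsilon)=\ln\Pi\big(\lceil d/\varepsilon\rceil,\,2d\big),\qquad 0<\varepsilon\le1/4. \tag{1}$$

Write $\Phi_d(k)=\sum_{i\le d}\binom ki$, so that $\Phi_d(k)\le(ek/d)^d$ for $k\ge d$. A shattered set and the lemma of Sauer (1972) give, respectively, the two bounds

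$$d\ln2\le H(\varepsilon)\le d\ln(2e/\varepsilon). \tag{2}$$

The single number $H(\varepsilon)$ controls the local counts at all larger scales. The proof uses random sampling, in the manner of Clarkson and Shor (1989).

**Lemma 2.1.** *If $k\ge d$ and $n\le k/\varepsilon$, then*

$$\Pi(n,k)\le 2\,(2ek/d)^{2d}\,e^{H(\varepsilon)}.$$

**Proof.** Let $\mathcal T$ be the family of error sets of size at most $k$ on a sample of at most $n$ points. By down-compression (Alon, 1983; Frankl, 1983), there is a family $\mathcal S$, closed under taking subsets, which has $|\mathcal S|=|\mathcal T|$ and has no more traces than $\mathcal T$ on any set. Every member of $\mathcal S$ is then shattered by $\mathcal T$, and so has size at most $d$.

Let $I$ contain each index independently with probability $p=(d/(2ek))^2$. The expected number of traces of $\mathcal T$ on $I$ is at least

$$\mathbb E\,|\{S\in\mathcal S:S\subseteq I\}|\ge p^d|\mathcal T|.$$

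Put $u=\lceil d/\varepsilon\rceil\ge2d$, and note that $(ekp/d)^2=p/4$. For every $T\in\mathcal T$,

$$\mathbb P\{|T\cap I|>2d\}\le(ekp/d)^{2d}\le p^d/4,$$

$$\mathbb P\{|I|>u\}\le(enp/u)^u\le(ekp/d)^{2d}\le p^d/4 .$$

Discard the traces of size greater than $2d$, and discard all traces when $|I|>u$. On average at least $p^d|\mathcal T|/2$ traces remain. By (1), their number never exceeds $e^{H(\varepsilon)}$. ∎

## 3. A generalization bound and its converse

Fix $\alpha\in[0,1)$. Let $m=m(\varepsilon,\delta,\alpha)$ be the least positive integer such that, for every $n\ge m$ and every $\mu$,

$$\mathbb P\big\{\exists f\in\mathcal F:\ \widehat L_n(f)\le\alpha\varepsilon,\ L(f)>\varepsilon\big\}\le\delta. \tag{3}$$

For $\alpha=0$ and realizable distributions, this is the sample complexity of empirical risk minimization with arbitrary tie-breaking.

Let $\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ and $\kappa(\beta)=1-\beta+\beta\ln\beta$. We abbreviate

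$$\Delta=\mathrm{kl}(\alpha\varepsilon\|\varepsilon),\qquad \kappa=\kappa(\alpha),\qquad B=H(\varepsilon)+\ln\frac1\delta,\qquad R=d\ln\Big(2+\frac Bd\Big).$$

For $\varepsilon\le1/4$ we have

$$\kappa\varepsilon\le\Delta\le2\varepsilon, \tag{4}$$

and $\Delta/(\kappa\varepsilon)\to1$ as $\varepsilon\to0$.

**Theorem 3.1.** *For every $\alpha\in[0,1)$ there is a constant $C_\alpha$ with the following property. For every class with at least three functions and finite VC-Dimension $d$, every $\varepsilon\in(0,1/4]$ and every $\delta\in(0,1/2]$,*

$$\Big|\,m\cdot\mathrm{kl}(\alpha\varepsilon\|\varepsilon)-H(\varepsilon)-\ln\frac1\delta\,\Big|\le C_\alpha\,d\ln\Big(2+\frac Bd\Big) \tag{5}$$

*and*

$$\frac{B}{C_\alpha\,\varepsilon}\le m\le\frac{C_\alpha B}{\varepsilon}. \tag{6}$$

*Both statements remain true if only realizable distributions are allowed in the definition of $m$.*

We prove the upper bounds for all distributions and the lower bounds with realizable ones, which gives the last sentence of the theorem.

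### 3.1. A fully empirical bound

The first result uses only the training sample, and its radius is arbitrary.

**Theorem 3.2.** *Let $j\ge0$ and $k\ge1$ be integers, and let $\Lambda_j=\sup\{L(f):f\in\mathcal F,\ |T_f|\le j\}$. With the conventions $\sup\emptyset=0$ and $0/0=0$, for every $\mu$,*

$$\mathbb E\,\frac{\Lambda_j^{\,k}}{N(\mathcal D_n,j+k)}\le\Phi_d(k)\,\frac{\binom{j+k}k}{\binom{n+k}k}. \tag{7}$$

*Consequently, with probability at least $1-\delta$, every $f$ with at most $j$ errors satisfies*

$$L(f)\le\left[\frac{\Phi_d(k)\binom{j+k}k}{\delta\binom{n+k}k}\,\exp\widehat{LH}_n\Big(\mathcal F,\frac{j+k}n\Big)\right]^{1/k}. \tag{8}$$

**Proof.** Extend the sample by $k$ independent points, whose indices form the set $K_0$. Put $N=N(\mathcal D_n,j+k)$ and $N^+=N(\mathcal D_{n+k},j+k)$. An error set of the extended sample is determined by its traces on the first $n$ indices and on $K_0$. Hence $N^+\le\Phi_d(k)N$.

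Call a set of $k$ indices *covered* if it is contained in an error set of the extended sample of size at most $j+k$. There are at most $\binom{j+k}kN^+$ covered sets. A function with at most $j$ errors on $\mathcal D_n$ misclassifies all the new points with probability $L(f)^k$. Therefore $\mathbb P\{K_0\text{ covered}\mid\mathcal D_n\}\ge\Lambda_j^k$. By exchangeability,

$$\mathbb E\frac{\Lambda_j^k}{N}\le\Phi_d(k)\,\mathbb E\frac{\mathbf 1\{K_0\text{ covered}\}}{N^+}=\frac{\Phi_d(k)}{\binom{n+k}k}\,\mathbb E\frac{\#\{\text{covered sets}\}}{N^+}.$$

This proves (7), and Markov's inequality gives (8). ∎

Ghost samples of unequal size go back to Devroye (1982), and moments of the error were used by Campi and Garatti (2008). For finite classes, bounds based on the empirical distribution of the errors were given by Langford and McAllester (2004).

A suitable choice of $k$ recovers the familiar form of the bound for finite classes.

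**Corollary 3.3.** *For every $\mu$, $n$ and $h\ge0$, the probability that $\widehat{LH}_n(\mathcal F,2\varepsilon)\le h$ and the event in (3) occurs is at most*

$$(8\varepsilon n+6)\,\Phi_d(\lfloor2\varepsilon n\rfloor)\,e^{\,h-n\Delta}.$$

**Proof.** Let $j=\lfloor\alpha\varepsilon n\rfloor$, and consider the negative binomial law

$$\nu(i)=\binom{n-j+i}{i}\varepsilon^i(1-\varepsilon)^{n-j+1},\qquad i\ge0 .$$

Its mean is at most $2\varepsilon n+1$, so at least half of its mass lies in $[0,4\varepsilon n+2]$. Its mode $i^*=\lfloor(n-j)\varepsilon/(1-\varepsilon)\rfloor$ therefore satisfies $\nu(i^*)\ge1/(8\varepsilon n+6)$. Also $j\le i^*\le2\varepsilon n$.

Take $k=i^*-j$. Chernoff's bound, applied to the denominator, gives

$$\varepsilon^k\,\frac{\binom{n+k}k}{\binom{j+k}k}=\frac{\binom{n+k}{j+k}\varepsilon^{j+k}(1-\varepsilon)^{n-j}}{\binom nj\varepsilon^j(1-\varepsilon)^{n-j}}\ge\frac{e^{n\Delta}}{8\varepsilon n+6}.$$

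If $k=0$, this shows that the claimed bound is at least one. If $k\ge1$, the ratio in (7) is at least $\varepsilon^ke^{-h}$ on the event considered, and Markov's inequality concludes the proof. ∎

**Proof of the upper bound in (5).** Apply Lemma 2.1 with $k=\max\{d,2\varepsilon n\}$ to bound $\widehat{LH}_n(\mathcal F,2\varepsilon)$, and use this bound as $h$ in Corollary 3.3. Put $x=n\Delta$. By (4), the probability in (3) is at most

$$\exp\Big(H(\varepsilon)+Cd\ln\Big(2+\frac{x}{\kappa d}\Big)-x\Big),$$

where $C$ is an absolute constant. The function $x-Cd\ln(2+x/(\kappa d))$ increases for $x\ge Cd$. At $x=B+AR$ we have

$$2+\frac{x}{\kappa d}\le\frac{2+A}{\kappa}\Big(2+\frac Bd\Big).$$

So the function is at least $B$ at this point, provided that $A$ is large enough in terms of $\alpha$. Thus (3) holds whenever $n\Delta\ge B+AR$, and $m\Delta\le B+AR+1$. ∎

### 3.2. Three auxiliary results

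The first lemma says that, once a random member of a family is added to a random set, the set contains many members of the family. This is the counting step in the proofs of the spread lemma (Alweiss, Lovett, Wu, & Zhang, 2021; Frankston, Kahn, Narayanan, & Park, 2021), in the planted form of Mossel, Niles-Weed, Sun, and Zadik (2022).

**Lemma 3.4.** *Let $\mathcal T$ be a nonempty family of subsets of a finite set $U$, each of size at most $2d$. Let $T_0$ be uniform in $\mathcal T$. Independently of $T_0$, let $O$ contain each point of $U$ independently with probability $p>0$. Then, with probability at least $7/8$, the family*

$$\mathcal V=\{T\setminus T_0:\ T\in\mathcal T,\ T\subseteq O\cup T_0\}$$

*has at least $(p/2)^{2d}|\mathcal T|/8$ members.*

**Proof.** For $Z\subseteq U$, let $v(Z)$ be the number of members of $\mathcal T$ contained in $Z$. Then

$$\mathbb P\{O\cup T_0=Z\}=\frac1{|\mathcal T|}\sum_{T\in\mathcal T,\,T\subseteq Z}p^{-|T|}\,\mathbb P\{O=Z\}\le\frac{v(Z)}{p^{2d}|\mathcal T|}\,\mathbb P\{O=Z\}.$$

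Summing over the sets $Z$ with $v(Z)<p^{2d}|\mathcal T|/8$ gives at most $1/8$. Finally, the map $T\mapsto T\setminus T_0$ is at most $2^{2d}$-to-one. ∎

The second lemma converts cardinality into weight. Its first step, inequality (9), follows from Theorem 3.1 of Barvinok and Samorodnitsky (2007), who build on work of Talagrand. We include the short proof.

**Lemma 3.5.** *Let $\mathcal V$ be a finite family of sets of size at most $2d$, and let $E_x$ be independent exponential variables of mean one. If $10d\le h\le\ln|\mathcal V|$ and $t\ge0$, then, with probability at least $\frac78e^{-t}$, some $V\in\mathcal V$ satisfies*

$$h+t-8d\le\sum_{x\in V}E_x\le h+t+10d .$$

**Proof.** For a nonempty family $\mathcal W$, let $M(\mathcal W)=\max_{V\in\mathcal W}\sum_{x\in V}E_x$. We first show, by induction on the size of the ground set, that

$$\mathbb E\,M(\mathcal W)\ge\ln|\mathcal W|. \tag{9}$$

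The claim is trivial for an empty ground set. Suppose that a point $x$ belongs to $n_1\ge1$ members and is missed by $n_0$ members. Condition on $E_x$, and use Jensen's inequality and the induction hypothesis to get

$$\mathbb EM(\mathcal W)\ge\mathbb E\max\{\ln n_0,\ E_x+\ln n_1\}.$$

The right-hand side equals $1+\ln n_1$ if $n_1\ge n_0$, and $\ln n_0+n_1/n_0$ otherwise. Both values are at least $\ln(n_0+n_1)$, which proves (9).

Now add the members of $\mathcal V$ one at a time. The expected maximum starts at a value at most $2d$ and grows by at most $2d$ at each step. By (9), some subfamily $\mathcal W$ has $h\le\mathbb EM\le h+2d$, where $M=M(\mathcal W)$.

The Poincaré inequality for the product exponential measure states that $\operatorname{Var}\varphi\le4\,\mathbb E|\nabla\varphi|^2$ for Lipschitz $\varphi$ (Bobkov & Ledoux, 1997). Since $|\nabla M|^2\le2d$ almost everywhere, $\operatorname{Var}M\le8d$. By Chebyshev's inequality, $M$ belongs to $J=[h-8d,h+10d]$ with probability at least $7/8$.

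The maximizer is almost surely unique, and it is nonempty when $M\in J$. For each nonempty $V\in\mathcal W$, fix a point $x(V)\in V$. Adding $t$ to $E_{x(V)}$ maps the event

$$\{V\text{ is the unique maximizer and }M\in J\}$$

into the same event with $J+t$ in place of $J$. This translation multiplies probabilities by $e^{-t}$. Summing over $V$ gives $\mathbb P\{M\in J+t\}\ge\frac78e^{-t}$. ∎

The last lemma is a standard reverse Chernoff bound.

**Lemma 3.6.** *Let $\beta\in[0,1)$, $0<\varepsilon\le1/2$, $a=\varepsilon n$ and $w>0$. Then*

$$\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le\beta a\}\ge\frac{e^{-n\,\mathrm{kl}(\beta\varepsilon\|\varepsilon)}}{16(1+a)^2},\qquad\mathbb P\{\mathrm{Poi}(w)\le\beta w\}\ge\frac{e^{-\kappa(\beta)w}}{16(1+w)^2}.$$

**Proof.** Let $\varphi(z)=n\,\mathrm{kl}(z/n\|\varepsilon)$ and $j=\lfloor\beta a\rfloor$. By Stirling's formula (Ash, 1965, Lemma 4.7.1), the binomial mass at $j$ is at least $e^{-\varphi(j)}/\sqrt{8(1+a)}$. Since $-\varphi'(z)\le\ln(2a/z)$,

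$$\varphi(j)-\varphi(\beta a)\le\int_0^1\ln\frac{1+2a}z\,dz=1+\ln(1+2a).$$

The first claim follows because $2e\sqrt8<16$. The second is its limit for $\varepsilon=w/n$ and $n\to\infty$. ∎

### 3.3. The lower bound

**Proof of the lower bound in (5).** Write $H=H(\varepsilon)$. The constants $C_0,C_1,C_2$ and $A$ below depend only on $\alpha$. The constant $A$ is chosen last, sufficiently large.

If $B\le2AR+2$, the lower bound is trivial with $C_\alpha\ge2A+3$. Otherwise, put

$$n=\lfloor(B-AR)/\Delta\rfloor,\qquad a=\varepsilon n,\qquad\eta=d/B .$$

Then $B/2\le n\Delta\le B-AR$, and (4) gives

$$B/4\le a,\qquad\kappa a\le B-AR,\qquad\eta\le1/A. \tag{10}$$

It suffices to find a realizable $\mu$ for which (3) fails at this $n$. Indeed, in that case $m\Delta\ge(n+1)\Delta>B-AR$.

**Case 1: $H\le C_0R$.** Since $|\mathcal F|\ge3$, there are two functions that agree at one point and disagree at another. Use the first function as the target. Give mass $\varepsilon'>\varepsilon$ to the point of disagreement and the remaining mass to the other point. As $\varepsilon'\downarrow\varepsilon$, the probability that the second function has empirical error at most $\alpha\varepsilon$ tends, by Lemma 3.6, to at least

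$$\frac{e^{-n\Delta}}{16(1+a)^2}\ge\delta\,\frac{e^{(A-C_0)R}}{16(1+B/\kappa)^2}.$$

This exceeds $\delta$ for large $A$, because $e^R=(2+B/d)^d\ge1+B$. So (3) fails.

**Case 2: $H>C_0R$.** We will take $C_0\ge5$. Then (2) gives $2e/\varepsilon>(2+B/d)^5\ge8\eta^{-2}$, so $\varepsilon\le\eta^2$. With $u=\lceil d/\varepsilon\rceil$, it follows that

$$u\ge B/\eta,\qquad n\ge B/(4\eta^2). \tag{11}$$

*Step 1: the family.* Take a sample attaining the maximum in (1), and keep one labelled copy $(x,y_x)$ of each distinct input. This leaves $e^H$ distinct classifications, each with at most $2d$ errors. Fix one input $x_0$. At least half of the classifications take a common value $y_0$ there, and we retain only those.

Let $U$ be the set of the other inputs, so that $|U|\le u$. Let $\mathcal T$ be the family of the error sets in $U$ of the retained classifications. Then $|\mathcal T|\ge e^H/2$. For each $T\in\mathcal T$, choose a corresponding $f_T\in\mathcal F$.

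*Step 2: a random learning problem.* Put $\theta=a/(16d)$. By (10), for large $A$,

$$1\le\frac1{64\eta}\le\theta\le\frac1{16\kappa\eta},\qquad u\theta\le\frac n8. \tag{12}$$

Draw the following objects independently:

- a uniform member $T_0$ of $\mathcal T$;
- exponential variables $w_x$ of mean $\theta$, one for each $x\in U$;
- a Poisson process of unit rate on $(0,\infty)$, whose $(n+1)$-th arrival is denoted by $\Gamma$.

Starting from $0$, lay down consecutive intervals of lengths $w_x$, for $x\in U\setminus T_0$. Let $W$ be their total length, and let $c_x$ be the number of arrivals in the interval of $x$.

If $W\le\Gamma$, let $\mu$ give mass $w_x/\Gamma$ to $(x,y_x)$ for each $x\in U\setminus T_0$, and the remaining mass to $(x_0,y_0)$. If $W>\Gamma$, let $\mu$ be concentrated on $(x_0,y_0)$. In both cases $L(f_{T_0})=0$, so $\mu$ is realizable.

Given $T_0$, $w$ and $\Gamma$, the first $n$ arrivals, taken in random order, are independent and uniform on $[0,\Gamma]$. When $W\le\Gamma$, they therefore generate an i.i.d. sample of size $n$ from $\mu$. For this sample,

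$$L(f_T)=\frac1\Gamma\sum_{x\in T\setminus T_0}w_x,\qquad\widehat L_n(f_T)=\frac1n\sum_{x\in T\setminus T_0}c_x. \tag{13}$$

By Chernoff's bounds and (12),

$$\mathbb P\{W>n/2\}\le e^{-u},\qquad\mathbb P\{\Gamma<n/2\}\le e^{-n/6},\qquad\mathbb P\{\Gamma>(1+10\eta)n\}\le e^{-25\eta^2n}.$$

For large $A$, (11) shows that each of these is at most $e^{-2B}$. Since $B\ge\ln(1/\delta)$ and $B\ge A$,

$$\mathbb P\{W\le\Gamma\le(1+10\eta)n\}\ge1-\delta/4. \tag{14}$$

*Step 3: under-represented points.* Put

$$\gamma=11+\frac{72}\kappa,\qquad\beta=\frac\alpha{1+\gamma\eta},\qquad\lambda=\kappa(\beta)+\frac3\theta .$$

If $\alpha>0$, then $0\le\kappa(\beta)-\kappa\le(\alpha-\beta)\ln(1/\beta)\le\gamma\eta$. If $\alpha=0$, then $\kappa(\beta)=\kappa$. Hence

$$\kappa\le\lambda\le\min\{4,\ \kappa+(\gamma+192)\eta\}. \tag{15}$$

Given $T_0$, the pairs $(w_x,c_x)$ for $x\in U\setminus T_0$ are i.i.d., and $c_x$ is conditionally Poisson with mean $w_x$. Since $1+w\le\theta e^{w/\theta}$, Lemma 3.6 gives

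$$\mathbb P\{c_x\le\beta w_x\mid w_x=w\}\ge q(w):=\frac{e^{-(\kappa(\beta)+2/\theta)w}}{16\theta^2}.$$

Using independent auxiliary coins, we can therefore declare points *open* in such a way that every open point has $c_x\le\beta w_x$, and $\mathbb P\{x\text{ open}\mid w_x=w\}=q(w)$.

The joint density of being open and having weight $w$ is $e^{-\lambda w}/(16\theta^3)$. This has two consequences:

- the points of $U\setminus T_0$ are open independently, each with probability $p=1/(16\theta^3\lambda)\ge1/(64\theta^3)$;
- given $T_0$ and the set $O$ of open points, the variables $\lambda w_x$, $x\in O$, are independent exponentials of mean one.

*Step 4: a misleading classifier.* The family $\mathcal V$ of Lemma 3.4 does not depend on $O\cap T_0$, so that lemma applies here. Together with (12), it shows that, with probability at least $7/8$,

$$\ln|\mathcal V|\ge H-\ln16-2d\ln(128\theta^3)\ge H-C_1R. \tag{16}$$

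We now fix $C_0=C_1+15$, so that $H-C_1R\ge15R\ge10d$.

Let $b=\lambda a(1+11\eta)$. By (10) and (15), for large $A$,

$$2d\le b\le\kappa a+C_2d\le B-AR+C_2d .$$

Define

$$t=\min\Big\{\ln\frac1{2\delta},\ b-2d\Big\}\ge0,\qquad h=b+8d-t\ge10d .$$

Either $h=10d$, or $h\le H-AR+(C_2+9)d$. In both cases $h\le H-C_1R$ for large $A$.

Apply Lemma 3.5 conditionally on $T_0$ and $O$, on the event (16). With overall probability at least $(7/8)^2e^{-t}\ge3\delta/2$, there is a $T\in\mathcal T$ such that all the points of $T\setminus T_0$ are open and

$$b\le\lambda\sum_{x\in T\setminus T_0}w_x\le b+18d .$$

Since $\lambda\ge\kappa$ and $d\le4\eta a$, this implies

$$a(1+11\eta)\le\sum_{x\in T\setminus T_0}w_x\le a(1+\gamma\eta).$$

With probability at least $5\delta/4$, the event in (14) occurs as well. Then (13) yields

$$L(f_T)\ge\frac{a(1+11\eta)}{n(1+10\eta)}>\varepsilon,\qquad\widehat L_n(f_T)\le\frac{\beta a(1+\gamma\eta)}n=\alpha\varepsilon .$$

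So the probability in (3), averaged over the random choice of $\mu$, exceeds $\delta$. Hence (3) fails for some fixed realizable $\mu$. ∎

**Proof of (6).** By (2), $R$ is at most a constant multiple of $B$. The upper bound thus follows from (4) and (5).

For the lower bound, we first recall the classical estimate $\varepsilon m\ge d/34$ (cf. Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). The two-point distribution of Case 1 violates (3) for every $n<1/(2\varepsilon)$, so $2\varepsilon m\ge1$.

If $d\ge2$, take $d$ shattered points. Give mass $4\varepsilon/(d-1)$ to each of the first $d-1$, and the remaining mass to the last one. For $n\le(d-1)/(32\varepsilon)$, Markov's inequality shows that, with probability at least $3/4$, at least half of the first $d-1$ points are unobserved. Some consistent classifier then has error at least $2\varepsilon$. Hence $32\varepsilon m\ge d-1$, and the estimate follows.

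Combining it with (4) and (5), we get

$$\varepsilon m\ge\max\Big\{\frac d{34},\ \frac{B-C_\alpha R}2\Big\}.$$

The second term is at least $B/4$ when $B/d$ exceeds a constant depending on $\alpha$. Otherwise the first term is of order $B$. Enlarging $C_\alpha$ completes the proof of Theorem 3.1. ∎

### 3.4. Two examples

**Example 3.7 (linear classifiers).** Let $\mathcal F$ consist of the affine half-spaces of $\mathbb R^D$, with $D\ge2$ fixed. Take $u$ points on the moment curve, all with the same label. Any $\lfloor D/2\rfloor$ of them can be separated from the others, so $\Pi(u,2d)\ge\binom u{\lfloor D/2\rfloor}$.

Conversely, a small perturbation of the inputs destroys no classification, so we may assume general position. The classifications with at most $2d$ errors are then the cells of level at most $2d$ in an arrangement of at most $u$ hemispheres of the $D$-dimensional sphere. There are $O_D(u^{\lfloor D/2\rfloor})$ such cells (Clarkson & Shor, 1989). Thus $H(\varepsilon)=\lfloor D/2\rfloor\ln(1/\varepsilon)+O_D(1)$. For fixed $\alpha$ and $\delta$, Theorem 3.1 gives

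$$m=\frac{\lfloor D/2\rfloor\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))}{(1-\alpha+\alpha\ln\alpha)\,\varepsilon}\qquad(\varepsilon\to0).$$

**Example 3.8 (the remainder is needed).** Let $\mathcal X$ consist of $d\ge2$ copies of $[0,1]$, and let $\mathcal F$ use one threshold on each copy. Two classifications with at most $2d$ errors differ in at most $4d$ points. Hence $H(\varepsilon)\le\ln\big(2^d\binom{5d}d\big)=O(d)$.

Take $\alpha=0$, $\varepsilon\le\min\{1/4,1/d\}$, the uniform distribution, and the target whose thresholds are all zero. The largest error of a consistent classifier is the total mass of the $d$ initial gaps of the sample. For $n\ge d$, it exceeds $\varepsilon$ with probability

$$\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le d-1\}\ge(\varepsilon n/d)^{d-1}e^{-n\Delta}.$$

When $\ln(1/\delta)/d$ is large, taking $n=m$ and using (6) gives $m\Delta-B\ge(d-1)\ln(B/d)-O(d)$. So the order of the right-hand side of (5) cannot be reduced in general.

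## 4. Connection with the Local Rademacher Complexity

Let $\sigma_1,\dots,\sigma_n$ be independent random signs. By the symmetry of the signs, the empirical Local Rademacher Complexity of Oneto et al. (2016) can be written as

$$\widehat{LR}_n(\mathcal F,r)=\mathbb E_\sigma\sup_{f:\ \widehat L_n(f)\le r}\ \frac2n\sum_{i\in T_f}\sigma_i .$$

All the radii can be treated at once by replacing the constraint with a penalty (Liang, Rakhlin, & Sridharan, 2015):

$$\widehat O_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big[\frac2n\sum_{i\in T_f}\sigma_i-\widehat L_n(f)\Big].$$

In particular, $\widehat{LR}_n(\mathcal F,r)\le r+\widehat O_n(\mathcal F)$ for every $r$.

On a given sample, the local entropy only confines the Rademacher complexity to a range. In the worst case over samples, the range collapses to a constant factor.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every $n\ge4d$, with $G_n=\ln\Pi(n,2d)$,*

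$$c\,\frac{G_n}n\ \le\ \sup_{\mu\ \mathrm{realizable}}\mathbb E\,\Lambda_0\ \le\ 2\max_{\mathcal D_n}\widehat O_n(\mathcal F)\ \le\ C\,\frac{G_n}n .$$

*Here $\Lambda_0$ is the largest error of a consistent classifier.*

**Proof.** For the first inequality, let $\varepsilon=c'G_n/n$ with $c'\le1/4$. Then $\varepsilon\le1/4$, because $G_n\le n\ln2$. Inequality (2) and Lemma 2.1, applied with $k=\max\{2d,\varepsilon n\}$, give

$$H(\varepsilon)\ge\max\big\{d\ln2,\ G_n-C'd\ln(2+G_n/d)\big\}\ge c''G_n,$$

where $C'$ and $c''$ do not depend on $c'$. For small $c'$, the realizable version of (6) yields $m(\varepsilon,1/2,0)>n$. When $\alpha=0$, the probability in (3) is non-increasing in $n$. Hence some realizable $\mu$ has $\mathbb P\{\Lambda_0>\varepsilon\}>1/2$, and so $\mathbb E\Lambda_0\ge\varepsilon/2$.

The second inequality is the shifted symmetrization of Zhivotovskiy and Hanneke (2018). If $\widehat L_n'$ denotes the error on an independent sample, then

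$$\mathbb E\Lambda_0\le\mathbb E\sup_f(L-3\widehat L_n)\le\mathbb E\sup_f\big[2(\widehat L'_n-\widehat L_n)-\widehat L'_n-\widehat L_n\big]\le2\,\mathbb E\,\widehat O_n(\mathcal F).$$

For the third inequality, note that $\cosh(1/2)\,e^{-1/4}\le e^{-1/8}$. Use Jensen's inequality, sum over the distinct error sets $T$, and apply Lemma 2.1 with $\varepsilon=d/n$, for which $H(\varepsilon)=G_n$. This gives

$$e^{n\widehat O_n(\mathcal F)/4}\le\sum_Te^{-|T|/8}\le\sum_{k\ge0}\Pi(n,k+d)\,e^{-k/8}\le2(2e)^{2d}e^{G_n}\sum_{k\ge0}\Big(1+\frac kd\Big)^{2d}e^{-k/8}.$$

Since $(1+k/d)^{2d}\le32^{2d}e^{k/16}$, the right-hand side is $e^{G_n+O(d)}$. Finally, $d\ln2\le G_n$ by (2). ∎

## 5. Computational aspects

The bound (8) requires only the error sets of size at most $j+k$. They can be listed by a depth-first search that decides, one index at a time, whether the index belongs to the error set. A single weighted empirical risk minimization tests whether a partial assignment can be completed with at most $j+k$ errors. The search therefore uses at most $1+2nN(\mathcal D_n,j+k)$ minimizations.

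The radius $k$ can be chosen in advance according to the available budget, since it does not have to reach any fixed point. For $j=0$ and $k=1$, it is enough to perform $n+1$ consistency tests, and (8) reads

$$L(f)\le\frac{2\,N(\mathcal D_n,1)}{\delta\,(n+1)} .$$

Larger radii reduce the dependence on the confidence to a factor $\delta^{-1/k}$. The radius $2\varepsilon n$ of Corollary 3.3 attains the worst-case sample size (5).

## 6. Conclusions

For every binary class of finite VC-Dimension with at least three functions, the worst-case Local VC-Entropy determines how many examples are needed before all the nearly consistent classifiers generalize. It always gives the correct order, and it gives the exact leading constant when $B/d\to\infty$. An empirical version of the same count certifies this behaviour from the training sample alone.

Two limitations remain. The constant in the remainder depends on $\alpha$, so Theorem 3.1 does not cover the regime in which the ratio between the empirical and the true error tends to one. Moreover, the converse concerns the worst distribution: for a particular distribution, the count can still overestimate the error.
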